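\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\bar{\mathcal{R}}_T}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\alg}[1]{\ensuremath{\mathtt{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Oracle Regret Bound\\ for Bandits with Unrestricted Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the regret bounds of \citet{TCS19} for nonstochastic bandits with variable delays. The algorithms are unchanged and no constant gets worse. We first show that delayed \alg{Exp3} with any learning rate $\eta$ has regret at most $(\ln K)/\eta+\eta(KT+D)$, where $K$ is the number of actions, $T$ the horizon, and $D$ the total delay. The proof measures how much weight a single update removes. It needs no stability lemma, auxiliary algorithm, or regret decomposition, and its only analytic tool is $1+x\le e^x$. We then prove the main result of Thune et al., the oracle bound for their doubling scheme, by checking that an epoch never ends once its budget reaches the oracle value. This replaces their case analysis and removes the additive term $10e^2K\ln K+5$ from the bound.
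\end{abstract}

\section{Introduction}

In a multiarmed bandit problem with delays, the loss of the action taken in round $t$ is reported only at the end of round $t+d_t$, and the learner has to keep playing in the meantime. We consider the nonstochastic version, where an oblivious adversary chooses both the losses and the delays. The natural algorithm for it is \alg{Exp3} \citep{ACFS02} run on whatever feedback has arrived.

\citet{TCS19} proved three theorems about this algorithm. The first gives regret of order $\sqrt{(KT+D)\ln K}$ when the delays are suitably bounded, as conjectured by \citet{CBGMM16}. The second allows unbounded delays by discarding feedback whose delay reaches a threshold $\beta$. The third, their main result, says that if delays are announced at action time, then a doubling scheme competes with the best threshold in hindsight.

Their proof has two laborious parts. One is an induction showing that no probability grows by more than a constant factor while feedback is outstanding. The other is a case analysis comparing each epoch of the doubling scheme with the threshold that is optimal for that epoch.

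The simplest replacement for the first part that we know is due to \citet[Theorem~3.1]{GJ21}. They introduce an imaginary algorithm that has no delays and sees one round ahead, and split the regret into the regret of that algorithm and a drift term. The former is bounded by a be-the-leader theorem and the latter by a ratio of probabilities. We borrow their insight that a one-sided comparison is enough if one looks at the weights \emph{after} an update. We apply it directly to the total weight of the real algorithm, so that the imaginary algorithm, the decomposition, and the be-the-leader theorem all disappear. For the second part, \citet{ZS20} and \citet{GJ21} obtain oracle bounds, even without announced delays, by changing the algorithm and analyzing an adaptive skipping rule. We keep the original scheme and verify its stopping condition in one inequality.

The paper is arranged as follows. Sections~\ref{sec:observation} and~\ref{sec:action} state the three theorems and derive the second and third from the first. Section~\ref{sec:analysis} proves the first. No external result is used. Appendix~\ref{app:noskip}, which the main proof does not need, shows that the same two arguments give an oracle bound without skipping and without announced delays. Table~\ref{table:proofs} compares the proofs.

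\begin{table}[t]
\caption{Ingredients of the known proofs. All of them also take expectations of the loss estimates and count overlapping rounds. Entries marked (*) concern a different algorithm, which does not need the delays at action time.}
\label{table:proofs}
\centering
\small
\begin{tabular}{p{5.5cm}p{4.5cm}p{3.9cm}}
\toprule
Bound in terms of $D$ & Oracle bound & Reference\\
\midrule
Second-order expansion and two drift lemmas, one by induction & Optimal threshold per epoch; three cases, one split further & \citet{TCS19}\\ \addlinespace
Convex conjugates and a three-term decomposition (*) & Adaptive skipping rule and a count of skipped rounds (*) & \citet{ZS20}\\ \addlinespace
Look-ahead algorithm, decomposition, be-the-leader theorem, ratio bound & Skipping rule of Zimmert and Seldin (*) & \citet{GJ21}\\ \addlinespace
Weight removed by one update, inequality \eqref{eq:drop} & A large budget is never exhausted, inequality \eqref{eq:never} & This paper\\
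\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

The total weight is the classical potential for \alg{Exp3} \citep{ACFS02}. Processing feedback one piece at a time in order of arrival is also an established device: see \citet{JGS16} for full information and \citet{TCS19} and \citet{BZCBB22} for bandits. The counting step in Section~\ref{sec:analysis} is known from this line of work. In particular, \citet{RAR26} call our numbers $N_t$ dual delays and show that they sum to the total delay. \citet{BZCBB19} studied delayed \alg{Exp3} concurrently with Thune et al. More recently, \citet{LCH26} used an arrival-order potential for Lipschitz bandits, combined with a second-order expansion and a bound on the drift in total variation.

\section{Setting and notation}

There are $K\ge2$ actions and $T\ge1$ rounds, and we write $[n]=\{1,\dots,n\}$. Losses $\ell_t^a\in[0,1]$ and integer delays $d_t\ge0$ are fixed before the game. In round $t$ the learner draws $A_t\in[K]$ and incurs $\ell_t^{A_t}$. It then receives $(s,\ell_s^{A_s})$ for every $s$ with $s+d_s=t$. By default it learns a delay \emph{at observation time}, together with the loss. The delay is available \emph{at action time} if $d_t$ is revealed before $A_t$ is drawn. The expected regret is
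\[
\Reg=\E\left[\sum_{t=1}^T\ell_t^{A_t}\right]-\min_{b\in[K]}\sum_{t=1}^T\ell_t^b .
\]
Let $D=\sum_{t=1}^Td_t$. For a threshold $\beta>0$ let $S_\beta=\{t\in[T]:d_t\ge\beta\}$ and $D_\beta=\sum_{t\notin S_\beta}d_t$, and define the oracle value
\[
B(\beta)=|S_\beta|+4e\beta\ln K+\frac{KT+D_\beta}{4e\beta}.
\]

\section{Delay known at observation time: Algorithms and bounds}
\label{sec:observation}

This section treats fixed parameters. Both algorithms in it are those of \citet{TCS19}.

\subsection{Delayed exponential weights}

\begin{algorithm}[h]
Set $w^a=1$ for all $a\in[K]$\;
\For{$t=1,2,\dots$}{
Draw and play $A_t$ with probabilities $p_t^a=w^a/\sum_bw^b$\;
\For{each $s$ with $s+d_s=t$, in increasing order of $s$}{
\emph{Update of round $s$:} multiply each $w^a$ by $e^{-\eta\hl_s^a}$, where $\hl_s^a=\ell_s^a\,\mathbf{1}(A_s=a)/p_s^a$\;
}
}
\caption{$\alg{DEW}(\eta)$}
\label{alg:dew}
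\end{algorithm}

Thune et al.\ truncate the learning rate using a bound $\dmax$ on the delays. Their algorithm $\alg{DEW}(\eta,\dmax)$ is Algorithm~\ref{alg:dew} run with the rate $\eta'=\min\{\eta,(4e\dmax)^{-1}\}$.

\begin{theorem}\label{thm:dew}
For every $\eta>0$ and every sequence of delays, $\alg{DEW}(\eta)$ satisfies
\[
\Reg\le\frac{\ln K}{\eta}+\eta(KT+D).
\]
Consequently, $\alg{DEW}(\eta,\dmax)$ satisfies
\[
\Reg\le\max\left\{\frac{\ln K}{\eta},\,4e\dmax\ln K\right\}+\eta(KT+D).
\]
\end{theorem}

The second bound is Theorem~1 of \citet{TCS19} with $eKT/2$ reduced to $KT$. The proof is in Section~\ref{sec:analysis}.

\subsection{Skipping}

The wrapper $\alg{Skipper}(\beta,\mathcal A)$ plays the actions proposed by an algorithm $\mathcal A$, but withholds from it the feedback of the rounds in $S_\beta$. The next statement is Theorem~3 of \citet{TCS19}, with the same reduction of the constant.

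\begin{theorem}\label{thm:skipper}
$\alg{Skipper}(\beta,\alg{DEW}(\eta,\beta))$ satisfies
\[
\Reg\le|S_\beta|+\max\left\{\frac{\ln K}{\eta},\,4e\beta\ln K\right\}+\eta(KT+D_\beta).
\]
For $\eta=1/(4e\beta)$ the right-hand side equals $B(\beta)$.
\end{theorem}

\begin{proof}
As in \citet{GJ21}, we regard withheld feedback as a zero loss. Set the loss vector and the delay to zero in every round of $S_\beta$. On this instance \alg{DEW} plays exactly as \alg{Skipper} does on the original one, and the total delay is $D_\beta$. The regret against any fixed action changes by at most $|S_\beta|$. Now apply Theorem~\ref{thm:dew}.
\end{proof}

\section{Delay known at action time: The oracle bound}
\label{sec:action}

\subsection{Setup}

The scheme \alg{Doubling} of \citet{TCS19} runs in epochs $m=1,2,\dots$. We call $u_m=2^{m/2}$ the \emph{budget} of epoch $m$; in their notation it is $\sqrt{\omega_m}$. On the rounds of epoch $m$ the scheme runs a fresh copy of $\alg{Skipper}(\beta_m,\alg{DEW}(\eta_m,\beta_m))$, where
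\[
\beta_m=\frac{u_m}{4e\ln K},\qquad\eta_m=\frac1{4e\beta_m}=\frac{\ln K}{u_m}.
\]
Let $\sigma(m)$ be the length of the epoch, $S^m$ the set of its skipped rounds, and $D^m$ the total delay of its other rounds. The epoch lasts as long as
\begin{equation}\label{eq:stay}
|S^m|\le u_m\qquad\text{and}\qquad\left(\frac{eK\sigma(m)}2+D^m\right)\ln K\le u_m^2 .
\end{equation}
The condition is tested before $A_t$ is drawn, with round $t$ included. If it fails, round $t$ is offered to the next epoch.\footnote{An epoch may therefore be empty. One could instead make every epoch accept its first round untested. The proof below still applies, since an epoch violating \eqref{eq:stay} then has one round and regret at most $1\le3u_m$.} The epochs depend only on the delays, so they are not random.

\subsection{Results}

\begin{theorem}\label{thm:oracle}
For every $T$ and every $\beta>0$, \alg{Doubling} satisfies
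\[
\Reg\le15\,B(\beta)=15\left(|S_\beta|+4e\beta\ln K+\frac{KT+D_\beta}{4e\beta}\right).
\]
\end{theorem}

Optimizing over $\beta$ gives Theorem~6 of \citet{TCS19} without its additive term $10e^2K\ln K+5$.

\begin{proof}
By Theorem~\ref{thm:skipper} and \eqref{eq:stay}, the expected regret in epoch $m$ against any fixed action is at most $3u_m$. If round $T$ lies in epoch $M$, then
\begin{equation}\label{eq:geometric}
\Reg\le3\sum_{m=1}^Mu_m\le6(1+\sqrt2)\,u_{M-1}\le15\,u_{M-1}.
\end{equation}
It remains to show that $u_{M-1}<B$, where $B=B(\beta)$. The inequality of arithmetic and geometric means gives $(KT+D_\beta)\ln K\le B^2/4$, and in particular $u_0=1<B$. So it suffices to check that an epoch with $u_m\ge B$ never ends.

For such an epoch $\beta_m\ge\beta$, and hence $|S^m|\le|S_\beta|\le u_m$ at every test. A round that is not skipped is either counted in $D_\beta$, or lies in $S_\beta$ and has delay below $\beta_m$. Thus $D^m\le D_\beta+\beta_m|S_\beta|$, and
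\begin{equation}\label{eq:never}
\left(\frac{eK\sigma(m)}2+D^m\right)\ln K
\le\frac e2(KT+D_\beta)\ln K+\frac{u_m|S_\beta|}{4e}
\le\left(\frac e8+\frac1{4e}\right)u_m^2<u_m^2 .
\end{equation}
Both parts of \eqref{eq:stay} therefore hold through round $T$.
\end{proof}

We also recover the explicit bounds, Corollaries~4 and~7 of \citet{TCS19}.

\begin{corollary}\label{cor:explicit}
Let $Q=eKT/2+(1+4e)D$. If $4e\beta=1/\eta=\sqrt{Q/\ln K}$, then $\alg{Skipper}(\beta,\alg{DEW}(\eta,\beta))$ satisfies $\Reg\le2\sqrt{Q\ln K}$. Without knowing $T$ or $D$, \alg{Doubling} satisfies $\Reg\le30\sqrt{Q\ln K}$.
\end{corollary}

\begin{proof}
Since $|S_\beta|\le D/\beta$ and $D_\beta\le D$, the stated $\beta$ gives $B(\beta)\le4e\beta\ln K+Q/(4e\beta)=2\sqrt{Q\ln K}$. Apply Theorems~\ref{thm:skipper} and~\ref{thm:oracle}.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:dew}}
\label{sec:analysis}

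\subsection{Additional notation}

After round $T$, let the algorithm stop playing and apply the outstanding updates as they arrive. This changes no action. Call round $t$ \emph{pending} from the draw of $A_t$ until its own update is complete. Let $P_t$ be the set of rounds whose updates are applied while $t$ is pending. This set is not random, and it contains $t$. Put
\[
N_t=|P_t|-1,\qquad\Delta_t=\sum_{s\in P_t}\hl_s^{A_t}.
\]
While $t$ is pending, the weight of action $A_t$ is multiplied by exactly $e^{-\eta\Delta_t}$.

\subsection{The weight removed by one update}

\begin{lemma}\label{lemma:weight}
On every run of $\alg{DEW}(\eta)$ and for every action $b$,
\[
\sum_{t=1}^T\ell_t^{A_t}e^{-\eta\Delta_t}\le\frac{\ln K}\eta+\sum_{t=1}^T\hl_t^b .
\]
\end{lemma}

\begin{proof}
Fix $t$, write $a=A_t$, and let $W$ and $W'$ be the total weight just before and just after the update of round $t$. Weights never increase, so $a$ had weight at least $p_t^aW$ when it was drawn. Just after the update it therefore has weight $w\ge p_t^aWe^{-\eta\Delta_t}$. The update changes no other weight, so
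\begin{equation}\label{eq:drop}
W-W'=w\big(e^{\eta\hl_t^a}-1\big)\ge w\,\eta\,\frac{\ell_t^a}{p_t^a}\ge\eta\,\ell_t^ae^{-\eta\Delta_t}\,W .
\end{equation}
Hence $W'\le W\exp\big(-\eta\ell_t^{A_t}e^{-\eta\Delta_t}\big)$. Chain this over all $T$ updates and take logarithms, noting that the total weight starts at $K$ and ends no lower than $\exp\big(-\eta\sum_t\hl_t^b\big)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dew}}

Since $\ell e^{-x}\ge\ell-x$ for $\ell\in[0,1]$ and $x\ge0$, and since $\E[\hl_t^b]=\ell_t^b$, Lemma~\ref{lemma:weight} gives
\[
\Reg\le\frac{\ln K}\eta+\eta\sum_{t=1}^T\E[\Delta_t].
\]
The term $s=t$ of $\Delta_t$ has expectation $\sum_a\ell_t^a\le K$. For any other $s\in P_t$, the action $A_t$ is drawn before $A_s$ has had any effect on the weights. So if each round draws its action with its own independent random seed, then fixing all seeds except that of round $s$ fixes $p_s$ and $A_t$, while $A_s$ still has law $p_s$. This shows that $\E[\hl_s^{A_t}]=\E[\ell_s^{A_t}]\le1$, and hence
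\begin{equation}\label{eq:mean}
\E[\Delta_t]\le K+N_t .
\end{equation}
The sum $\sum_tN_t$ counts each pair of simultaneously pending rounds once, namely at the round that is updated last. A round $r$ forms such a pair with at most $d_r$ later rounds, which are among $r+1,\dots,r+d_r$. Therefore $\sum_tN_t\le D$, which proves the first bound. The second follows by applying the first to $\eta'$, because $\eta'\le\eta$ and $1/\eta'=\max\{1/\eta,4e\dmax\}$.\qed

\section{Discussion}

We have proved the three theorems of \citet{TCS19} from two observations. The first is \eqref{eq:drop}. Expanding an update around the old weight, as is usual for \alg{Exp3}, produces a quadratic term, and with delays this term calls for an upper bound on how fast probabilities grow. Expanding around the new weight produces no such term. The second is \eqref{eq:never}. It compares the budget with the oracle value of the whole game, so we never need to ask why an epoch ended or which threshold would have been best for it.

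The argument uses the product form of exponential weights and a learning rate that is constant between restarts. It does not give the optimal rate $\sqrt{KT}+\sqrt{D\ln K}$, which \citet{ZS20} attain with another regularizer, or the guarantees of \citet{GJ21} for varying learning rates. It would be interesting to find an equally short proof of the optimal rate.

\appendix

\section{An oracle bound without skipping}
\label{app:noskip}

\citet{ZS20} showed that an oracle bound can be achieved without discarding feedback and without knowing delays at action time. For \alg{Exp3}, \citet{GJ21} proved a bound of the same order as Theorem~\ref{thm:noskip} below, using adaptive skipping. Here we derive such a bound from Lemma~\ref{lemma:weight} with no skipping rule at all.

\begin{lemma}\label{lemma:capped}
For every $\eta>0$, $\alg{DEW}(\eta)$ satisfies
\[
\Reg\le\frac{\ln K}\eta+\sum_{t=1}^T\min\{1,\eta(K+N_t)\}\le\frac{\ln K}\eta+2\sum_{t=1}^T\min\{1,\eta(K+d_t)\}.
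\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma~\ref{lemma:weight} and \eqref{eq:mean}, because $\ell e^{-x}\ge\ell-\min\{1,x\}$ for $\ell\in[0,1]$ and $x\ge0$. For the second, let $L=\{t:\eta(K+d_t)\ge1\}$ and count the pairs $(s,t)$ with $t\notin L$ and $s\in P_t\setminus\{t\}$. As in Section~\ref{sec:analysis}, at most $\sum_{t\notin L}d_t$ of them have $s\notin L$. Each $s\in L$ occurs in at most $1/\eta$ of them, since $t$ must satisfy $0\le s+d_s-t\le d_t<1/\eta-1$. Hence $\eta\sum_{t\notin L}N_t\le\eta\sum_{t\notin L}d_t+|L|$, and the first sum in the lemma is at most $2|L|+\eta\sum_{t\notin L}(K+d_t)$.
\end{proof}

The order of arrival matters here. The bound of \citet[Theorem~3.1]{GJ21} has the number of observations missing in round $t$ in place of $N_t$. Fix $K$, and let $d_t=T-t$ for $t\le\sqrt T$ and $d_t=0$ afterwards, in the manner of Example~8 of \citet{TCS19}. That bound is then $\Omega(T^{3/4})$ for every constant learning rate, while Lemma~\ref{lemma:capped} with $\eta=T^{-1/2}$ gives $\mathcal O(\sqrt T)$.

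To tune the rate, run a fresh copy of $\alg{DEW}(\eta_m)$ in epoch $m$, with $\eta_m=(\ln K)/u_m$ as before. An epoch that began in round $r$ accepts round $t$ as long as
\begin{equation}\label{eq:stay2}
\sum_{s=r}^t\min\big\{1,\;\eta_m\big(K+\min\{d_s,t-s\}\big)\big\}\le u_m .
\end{equation}
The waiting times $\min\{d_s,t-s\}$ are known at the start of round $t$, even when delays are revealed only at observation time. Tuning by time already waited is an idea of \citet{BZCBB19,BZCBB22} and \citet{ZS20}.

\begin{theorem}\label{thm:noskip}
For every $T$ and every $S\subseteq[T]$, this algorithm satisfies
\[
\Reg\le15\left(|S|+\sqrt{\Big(KT+\sum\nolimits_{t\notin S}d_t\Big)\ln K}\right).
\]
\end{theorem}

\begin{proof}
If an epoch ends in round $t$, replacing each $d_s$ by $\min\{d_s,t-s\}$ changes none of its actions. By Lemma~\ref{lemma:capped} and \eqref{eq:stay2}, the regret in epoch $m$ is then at most $3u_m$, so \eqref{eq:geometric} holds. Let $X$ be the square root in the statement, and note that $X>1=u_0$. If $u_m\ge|S|+X$, the left-hand side of \eqref{eq:stay2} is at most $|S|+X^2/u_m\le u_m$, so epoch $m$ never ends. Thus $u_{M-1}<|S|+X$.
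\end{proof}

\end{document}
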